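# Horizon-Free Ensemble Sizes for Ensemble++

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble methods imitate Thompson Sampling with a few incrementally updated models. In $d$-dimensional linear bandits with horizon $T$, Ensemble++ (Li et al., 2025) has a regret guarantee of $O(d^{3/2}\sqrt T\log^{3/2}T)$ with $\Theta(d\log T)$ members. The smallest ensemble known to attain this rate up to logarithms has $\Theta(d\log d+d\log\log T)$ members, and it must be redrawn repeatedly (Hwang and Oh, 2026). We show that neither redrawing nor growth with the horizon is needed when the action sets are fixed in advance. For a time-invariant action set, Ensemble++ with $\Theta(d/\varepsilon)$ members has regret

$$O\big(d^{3/2}\sqrt T\,(d\log T)^{\varepsilon}\log(d\log T)\big)\qquad\text{for every }\varepsilon\in(0,1].$$

Fewer than $d$ members can incur linear regret, so $\Theta(d)$ is the optimal ensemble size for regret of order $\sqrt T\,\mathrm{poly}(d,\log T)$. The analysis also covers time-varying and finite action sets. Its main step shows that the algorithm's Gram matrix stays within a factor $\mathrm{poly}(d,\log T)$ of a deterministic matrix. For adaptively chosen action sets we remove a factor $\sqrt{\log T}$ from the original regret bound, and we prove that constant-factor covariance tracking then requires order $d\log T$ members.

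## 1 Introduction

An agent that learns from its own decisions must weigh immediate reward against information. *Thompson Sampling* (TS) does so by acting greedily on a randomly drawn plausible model. Drawing such a model is expensive outside conjugate families, which motivates incremental approximations.

**Ensembles with persistent perturbations.** Ensemble sampling (Lu and Van Roy, 2017) trains $M$ models on perturbed data and follows one of them in each round. Ensemble++ (Li et al., 2025) follows a random linear combination. In both methods each perturbation is drawn once and kept. Updates are therefore cheap, but the data come to depend on the perturbations.

Existing analyses for general action sets handle this dependence by controlling the ensemble under every possible adaptive design, which costs $M=\Theta(d\log T)$. Hwang and Oh (2026) reduce the cost by periodically discarding the perturbations and drawing new ones from the exact Gaussian posterior covariance.

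We keep the perturbations and use a property of the design that the algorithm itself generates. An agent with small regret cannot explore much more than a certain deterministic reference agent. An agent with a well-spread ensemble cannot explore much less. The ensemble therefore has to be controlled only near one deterministic trajectory.

### 1.1 Key Contributions

- *Horizon-free ensembles.* We bound the regret of Linear Ensemble++ for every $M\ge240d$. For action sets fixed in advance, a small ensemble costs a factor $(d\log T)^{O(d/M)}$. Thus $\Theta(d)$ members give $\sqrt T\,\mathrm{poly}(d,\log T)$ regret, and $\Theta(d\log d/\log\log d)$ members give the TS rate $\tilde O(d^{3/2}\sqrt T)$.
- *Smaller regret.* With $\Theta(d\log(d\log T))$ members and an invariant action set, the factor $\log^{3/2}T$ of Li et al. becomes $\log(d\log T)$. The same bound holds for ordinary ensemble sampling and for linear TS.
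- *A deterministic comparison for the design.* The Gram matrix is comparable to a deterministic sequence, with no curvature, gap or diversity assumption.
- *A limit under adaptivity.* When action sets may depend on the ensemble, constant-factor covariance tracking needs order $d\log T$ members.

Section 2 gives the setting and earlier work, Section 3 the algorithm, and Section 4 the results. Full proofs are in the appendices.

## 2 Background and Related Work

### 2.1 Linear Bandits

In round $t=1,\dots,T$ the agent sees a set $\mathcal X_t\subset\mathbb R^d$, selects $X_t\in\mathcal X_t$, and observes $Y_t=\langle X_t,\theta^*\rangle+\eta_t$. The parameter $\theta^*$ is fixed and unknown. Let $x_t^*$ maximize $\langle\cdot,\theta^*\rangle$ over $\mathcal X_t$. The gaps and the regret are

$$\Delta_t(x)=\langle x_t^*-x,\theta^*\rangle,\qquad R(T)=\sum_{t=1}^T\Delta_t(X_t).$$

We distinguish three kinds of action sets.

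- *Oblivious:* the sequence $\mathcal X_1,\dots,\mathcal X_T$ is deterministic, though unknown to the agent. Contexts drawn independently of the noise and of the agent's randomness are covered by conditioning on them.
- *Invariant:* the sequence is oblivious and constant.
- *Adaptive:* $\mathcal X_t$ may depend on the whole past, including the agent's past randomness.

Let $K\le\infty$ be a deterministic bound on all $|\mathcal X_t|$. We write $\|x\|_B^2=x^\top Bx$. Unmarked norms are Euclidean or operator norms, and $\tilde O$ hides powers of $\log d$ and $\log T$.

### 2.2 Thompson Sampling and Its Ensemble Approximations

**Thompson Sampling.** With an inflated covariance, linear TS has regret $\tilde O(d^{3/2}\sqrt T)$, or $\tilde O(d\sqrt{T\log K})$ with $K$ actions (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017). Kitamura et al. (2026) analyze a modified TS through the first absolute moment of the perturbation. Our Lemma A.3 uses a first moment in a similar way.

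**Ensemble sampling.** Janz et al. (2024) proved that $\Theta(d\log T)$ symmetrized members give $\tilde O(d^{5/2}\sqrt T)$ regret. At the same size, the TS rate was obtained by Li et al. (2025) for Ensemble++ and by Janz et al. (2026) for ordinary ensemble sampling. The latter also show that $M\le d/2$ can give linear regret.

The closest work to ours is Hwang and Oh (2026). They redraw the ensemble whenever the Gram matrix doubles in some direction, and they build a covering in the geometry of the last redraw. We borrow the idea of covering in a nearby geometry. Ours is deterministic and appears only in the proof.

**Stability of adaptive designs.** Comparing a random Gram matrix with a deterministic one goes back to Lai and Wei (1982). Fan et al. (2025) describe the Gram matrix of LinUCB on the unit ball, and Liu et al. (2026) study its limiting allocation when gaps are small. Ben Yahmed et al. (2026) use curvature of the action set to improve the logarithmic factors for LinUCB. Our comparison is coarse, but it holds in finite time for arbitrary oblivious compact sets.

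## 3 Linear Ensemble++ Sampling

We recall the algorithm of Li et al. (2025). Its parameters are the ensemble size $M$, a regularizer $\lambda$ and an inflation factor $\beta$. We change only the values of these three parameters.

**Initialization.** Draw $Z_0\in\mathbb R^{d\times M}$ with independent $\mathcal N(0,1/M)$ entries. For $t\ge0$, the state is

$$V_t=\lambda I+\sum_{s\le t}X_sX_s^\top,\qquad \Sigma_t=V_t^{-1},\qquad \mu_t=\Sigma_t\sum_{s\le t}X_sY_s,$$

$$S_t=\sqrt\lambda Z_0+\sum_{s\le t}X_sz_s^\top,\qquad A_t=\Sigma_tS_t.$$

**Per-step procedure.**

1. Draw $\zeta_t\sim P_\zeta$ and set $\theta_t=\mu_{t-1}+\beta A_{t-1}\zeta_t$. Play $X_t\in\arg\max_{x\in\mathcal X_t}\langle x,\theta_t\rangle$.
2. Observe $Y_t$, draw $z_t\sim P_z$, and update the state.

Each draw is independent of everything before it, and ties are broken by a fixed measurable rule.

**Distributions.** The perturbation law $P_z$ is either $\mathcal N(0,I_M/M)$ or any law on the unit sphere with $\mathbb Ee^{\langle v,z\rangle}\le e^{\|v\|^2/(2M)}$ for all $v$. Examples are the uniform laws on $\mathbb S^{M-1}$ and on $\{\pm M^{-1/2}\}^M$.

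The reference law $P_\zeta$ is one of the following: *Gaussian*, $\mathcal N(0,I_M)$; *sphere*, uniform on $\sqrt M\,\mathbb S^{M-1}$; *cube*, uniform on $\{\pm1\}^M$; or *coordinate*, uniform on $\{\pm\sqrt Me_j\}_{j\le M}$. The coordinate law gives symmetrized ensemble sampling.

## 4 Theoretical Analysis

Let $\mathcal F_t$ contain everything up to and including the arrival of $\mathcal X_t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

**Assumption 4.1.** Each $\mathcal X_t$ is a nonempty compact subset of the unit ball, $\|\theta^*\|\le1$, and $\mathbb E[e^{s\eta_t}\mid\mathcal F_t,\zeta_t]\le e^{s^2/2}$ for all $s\in\mathbb R$.

Fix $\delta\in(0,1)$ and define

$$\Lambda=\begin{cases}d\log(16T/\delta)&\text{for oblivious action sets},\\ dT\log(16T/\delta)&\text{for adaptive action sets},\end{cases}\qquad H=d\log\Lambda+\log\frac1\delta .$$

The algorithm is tuned through a distortion level $\chi$:

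$$M\ge240d,\qquad \chi=10^6\exp\Big(\frac{240H}{M}\Big),\qquad \lambda=\chi^2,\qquad \beta=16\chi^2\sqrt H. \tag{1}$$

The constants are chosen for ease of checking and are far too large for practical tuning.

### 4.1 Key Lemma: Covariance Tracking along a Deterministic Trajectory

Let $\mathcal G_t$ be the event on which both of the following hold:

$$\frac{\|x\|_{\Sigma_t}}{\chi}\le\frac{\|A_t^\top x\|_1}{\sqrt M}\le\|A_t^\top x\|\le\chi\|x\|_{\Sigma_t}\quad\text{for all }x\in\mathbb R^d, \tag{2}$$

$$\|\mu_t-\theta^*\|_{V_t}\le\frac{\beta}{8\chi}. \tag{3}$$

In particular, (2) gives $\chi^{-2}\Sigma_t\preceq A_tA_t^\top\preceq\chi^2\Sigma_t$.

For oblivious action sets, define the *reference design* by $\bar V_0=\lambda I$ and

$$\bar x_t\in\arg\max_{x\in\mathcal X_t}\Big\{\langle x,\theta^*\rangle+\beta\|x\|_{\bar V_{t-1}^{-1}}\Big\},\qquad \bar V_t=\bar V_{t-1}+\bar x_t\bar x_t^\top. \tag{4}$$

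This is LinUCB with $\theta^*$ in place of its estimate, so the sequence is deterministic.

**Lemma 4.2 (Tracking and design comparison).** Under Assumption 4.1 and the tuning (1), with probability at least $1-\delta$ the events $\mathcal G_0,\dots,\mathcal G_T$ all hold. For oblivious action sets, on the same event,

$$\nu^{-1}\bar V_t\preceq V_t\preceq\nu\bar V_t\quad\text{for all }t\le T,\qquad\text{where }\nu=\chi^5\Lambda^4. \tag{5}$$

**Significance.** A priori, $V_t$ is known only up to a factor of order $T$. A covering fine enough for every possible $V_t$ then has logarithmic size of order $d\log T$. Under (5), a covering of logarithmic size $O(d\log\nu)$ is enough.

**Proof sketch.** The proof alternates between two implications. If $\mathcal G_0,\dots,\mathcal G_{t-1}$ hold, then the algorithm and the reference design each explore the other's actions well, which gives (5) at time $t$. If (5) holds at time $t$, a small covering gives $\mathcal G_t$.

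The second implication uses a small-ball estimate: a fixed direction violates the lower bound in (2) with probability about $\chi^{-M/4}$. The covering has $(\chi\Lambda)^{O(d)}$ points. Once $M$ exceeds a constant multiple of $d$, a large enough $\chi$ therefore closes the induction. Appendix A gives the details.

### 4.2 Regret Bound for Linear Ensemble++ Sampling

Set $\rho^2=\min\{d,4\log(2K)\}$ for the Gaussian, sphere and cube reference laws. Set $\rho^2=d$ for the coordinate law.

**Theorem 4.3 (Regret at every ensemble size $M\ge240d$).** There is an absolute constant $C$ such that, under Assumption 4.1 and the tuning (1), the following hold with probability at least $1-\delta$.

**(a)** For oblivious or adaptive action sets, with the corresponding $\Lambda$,

$$R(T)\le C\chi^3\rho\,\sqrt{TH\big(d\log(2T)+\log(1/\delta)\big)}.$$

**(b)** For an invariant action set,

$$R(T)\le C\chi^4\rho\,H\sqrt T.$$

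**Choosing the ensemble size.** If $\varepsilon\in(0,1]$ and $M\ge960\,(d/\varepsilon+\log(1/\delta))$, then $\chi^4\le10^{24}e\,\Lambda^\varepsilon$. For oblivious sets and fixed $\delta$, three choices are useful.

- A constant $\varepsilon$ gives $M=\Theta(d)$, at the cost of a factor $(d\log T)^\varepsilon$.
- For $d\ge16$, the choice $\varepsilon=\log\log d/\log d$ gives $M=\Theta(d\log d/\log\log d)$ and regret $\tilde O(d\rho\sqrt T)$.
- The choice $\varepsilon=1/\log\Lambda$ gives $M=\Theta(d\log(d\log T))$ and $\chi=O(1)$.

In the first two cases $M$ does not depend on $T$, although $\lambda$ and $\beta$ do.

**Corollary 4.4 (Ordinary ensemble sampling and TS).** The bounds of Theorem 4.3 also hold, with $\chi=O(1)$, for the following algorithms.

**(i)** Ordinary ensemble sampling, in which $P_\zeta$ is uniform on $\{\sqrt Me_j\}_{j\le M}$, with Gaussian $P_z$, the tuning (1), $M\ge2\cdot10^4H$ and $\rho^2=d$.

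**(ii)** Linear TS, in which $\theta_t\sim\mathcal N(\mu_{t-1},\beta^2\Sigma_{t-1})$, with $\chi=10^6$, $\lambda=\chi^2$, $\beta=16\chi^2\sqrt H$ and $\rho^2=\min\{d,4\log(2K)\}$.

### 4.3 Lower Bounds on the Ensemble Size

Part (a) below is the span argument of Janz et al. (2026), applied to Ensemble++. Part (b) shows that a horizon-free tracking lemma cannot hold for all adaptive designs. Write $\Gamma_t=V_t^{1/2}A_t$.

**Proposition 4.5.**

**(a)** Let $M<d$, let the action set be the unit ball, and let $X_t=0$ whenever $\theta_t=0$. For every unit vector $\theta^*$ and every tuning, $\mathbb ER(T)\ge(1-\sqrt{M/d})\,T$.

**(b)** Let $d\ge2$, $\lambda\ge1$ and $T\ge8\lambda d$. Let $P_z$ be Gaussian, uniform on the sphere, or uniform on the scaled cube. There are adaptive action sets for which, with probability at least $1/2$,

$$\min_{t\le T}\lambda_{\min}(\Gamma_t\Gamma_t^\top)\le5\Big(\frac{T}{8\lambda d}\Big)^{-(d-1)/(6M)}.$$

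Hence keeping $A_tA_t^\top\succeq\frac12\Sigma_t$ with probability above $1/2$ under all adaptive action sets requires $M=\Omega(d\log(T/(8\lambda d)))$.

### 4.4 Computational Cost and Comparative Analysis

**Computational cost.** The factor has the rank-one update $A_t=A_{t-1}+\Sigma_tX_t(z_t-A_{t-1}^\top X_t)^\top$. A round costs $O(d^2+dM)$ operations and one linear maximization. For $M=\Theta(d)$ the arithmetic cost is $O(d^2)$.

**Regret and ensemble size.** The table fixes $\delta$, assumes $T\ge\max\{d,16\}$, omits constants, and writes $\ell=\log(d\log T)$.

| Method | Ensemble size | Compact sets | $K$ actions | Redraws |
|---|---|---|---|---|
| Janz et al. (2024) | $d\log T$ | $(d\log T)^{5/2}\sqrt T$ | – | no |
| Li et al. (2025) | $d\log T$ | $d^{3/2}\sqrt T\log^{3/2}T$ | $d\sqrt{T\log K}\log T$ | no |
| Janz et al. (2026) | $d\log T$ | $d^{3/2}\sqrt T\log^{3/2}T$ | – | no |
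| Hwang and Oh (2026) | $d\ell$ | $\tilde O(d^{3/2}\sqrt T)$ | $\tilde O(d\sqrt{T\log K})$ | yes |
| **Here, invariant** | $d/\varepsilon$ | $d^{3/2}\sqrt T\,\ell\,(d\log T)^\varepsilon$ | $d\sqrt{T\log K}\,\ell\,(d\log T)^\varepsilon$ | no |
| **Here, invariant** | $d\ell$ | $d^{3/2}\sqrt T\,\ell$ | $d\sqrt{T\log K}\,\ell$ | no |
| **Here, oblivious** | $d\log d/\log\log d$ | $\tilde O(d^{3/2}\sqrt T)$ | $\tilde O(d\sqrt{T\log K})$ | no |
| **Here, oblivious** | $d\ell$ | $d^{3/2}\sqrt{T\ell\log T}$ | $d\sqrt{T\ell\log K\log T}$ | no |
| **Here, adaptive** | $d\log T$ | $d^{3/2}\sqrt T\log T$ | $d\sqrt{T\log K}\log T$ | no |

**Discussion.**

- **vs. Li et al. (2025).** For oblivious sets, the ensemble size and the regret improve together in all four of their settings (invariant or varying, compact or finite). For adaptive sets, the compact bound improves by $\sqrt{\log T}$. For the coordinate law, the factor $d^{5/2}$ becomes $d^{3/2}$.
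- **vs. Janz et al. (2026).** Corollary 4.4 treats their algorithm with a constant inflation factor. It replaces $\log T$ by $\ell$ in the ensemble size, and $\log^{3/2}T$ by $\ell$ in the regret.
- **vs. Hwang and Oh (2026).** For oblivious sets, Ensemble++ attains both of their rates with an asymptotically smaller, horizon-free ensemble that is never redrawn. Their compact-set theorem does not assume obliviousness. Under adaptive sets their redrawn ensemble remains smaller than ours.

## 5 Concluding Remarks

The size $d\log T$ is necessary and sufficient for constant-factor covariance tracking under arbitrary adaptive designs. On oblivious action sets Ensemble++ generates a much narrower family of designs, and $\Theta(d)$ members give $\sqrt T\,\mathrm{poly}(d,\log T)$ regret.

**Future directions.** At $M=\Theta(d)$ our bound exceeds the TS rate by a factor $d^\varepsilon$, up to logarithms. We do not know whether this factor is necessary. Proposition 4.5(b) concerns tracking only, and a corresponding regret lower bound is open. We make no claim about the neural version of Ensemble++.

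## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- M. Abeille, A. Lazaric (2017). Linear Thompson sampling revisited. *Electronic Journal of Statistics* 11(2).
- S. Agrawal, N. Goyal (2013). Thompson sampling for contextual bandits with linear payoffs. *ICML*.
- A. Ben Yahmed, M. Abeille, D. Janz, C. Calauzènes (2026). Does LinUCB need valid confidence sets? arXiv:2611.04641.
- V. de la Peña, M. Klass, T. L. Lai (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability* 32(3).
- W. Fan, K. Tan, Y. Wei (2025). Statistical inference under adaptive sampling with LinUCB. arXiv:2512.00222.
- T. Hwang, M. Oh (2026). Linear ensemble sampling with smaller ensembles. arXiv:2609.13954.
- D. Janz, A. Akhavan, C. Szepesvári (2026). Sharp analysis of linear ensemble sampling. arXiv:2602.08026.
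- D. Janz, A. Litvak, C. Szepesvári (2024). Ensemble sampling for linear bandits: small ensembles suffice. *NeurIPS*.
- T. Kitamura, S. Liu, C. Szepesvári (2026). Randomized exploration for linear bandits via absolute perturbations. arXiv:2606.28616.
- T. L. Lai, C. Z. Wei (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics* 10(1).
- T. Lattimore (2023). A lower bound for linear and kernel regression with adaptive covariates. *COLT*.
- Y. Li, J. Xu, B. Wang, Z.-Q. Luo (2025). Scalable exploration via Ensemble++. *NeurIPS*. arXiv:2407.13195.
- Y. Liu, V. Y. F. Tan, Y. Xu (2026). Sampling allocation of LinUCB: optimal design limits in the small-gap regime. arXiv:2610.06213.
- X. Lu, B. Van Roy (2017). Ensemble sampling. *NeurIPS*.
- R. Vershynin (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press.

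## A Technical Details for Lemma 4.2

Put $\kappa=(\chi\Lambda)^{10}$ and $h=d\log\kappa+\log(1/\delta)$. Since $\Lambda\ge e$, we have $d\le H$ and $2\nu^2\le\kappa$. Also $1\le\rho^2\le d\le\Lambda$ and $h\le10(d\log\chi+H)$. By (1), $M\log\chi$ is at least $240d\log\chi$ and at least $240H$. Together with $\chi\ge10^6$, these facts give

$$12h\le M\log\chi,\qquad 8h\le80H(1+\log\chi)\le\chi H,\qquad e^{-h}\le\delta/\kappa. \tag{6}$$

We use three widths:

$$w_t=\|X_t\|_{\Sigma_{t-1}},\qquad \omega_t=(\mathbb E_tw_t^2)^{1/2},\qquad \bar w_t=\|\bar x_t\|_{\bar V_{t-1}^{-1}}.$$

All lie in $[0,1]$ because $\lambda\ge1$.

### A.1 Probability Tools

**(T1) Self-normalized bound** (Abbasi-Yadkori et al., 2011, Theorem 1). Let $X_s$ be predictable, let $\xi_s$ be adapted and conditionally $\sigma$-sub-Gaussian, and let $W\succ0$ be deterministic. Put $W_t=W+\sum_{s\le t}X_sX_s^\top$. With probability at least $1-\alpha$, for all $t$,

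$$\Big\|\sum_{s\le t}\xi_sX_s\Big\|^2_{W_t^{-1}}\le\sigma^2\Big(\log\frac{\det W_t}{\det W}+2\log\frac1\alpha\Big).$$

**(T2) Elliptical potential.** We have $\det V_t=(1+w_t^2)\det V_{t-1}$, and $u\le2\log(1+u)$ on $[0,1]$. Hence

$$\sum_{m<t\le n}w_t^2\le2\log\frac{\det V_n}{\det V_m},\qquad \sum_{t\le T}w_t^2\le2d\log(2T)\le2\Lambda.$$

The same bounds hold for $\bar w_t$ and $\bar V_t$.

**(T3) Sums and conditional means.** Let $B_t\in[0,1]$ be $\mathcal F_{t+1}$-measurable. On a fixed interval of rounds, each of the following holds with probability at least $1-\alpha$:

$$\sum\mathbb E_tB_t\le2\sum B_t+2\log\frac1\alpha,\qquad \sum B_t\le2\sum\mathbb E_tB_t+\log\frac1\alpha.$$

Both follow from Markov's inequality, since $\mathbb E_te^{-B_t}\le e^{-\mathbb E_tB_t/2}$ and $\mathbb E_te^{B_t}\le e^{2\mathbb E_tB_t}$.

**(T4) Gaussian norms and nets** (see Vershynin, 2012). A standard Gaussian vector in $\mathbb R^n$ has norm at most $\sqrt n+\sqrt{2u}$ with probability at least $1-e^{-u}$. A standard Gaussian $d\times M$ matrix has norm at most $\sqrt d+\sqrt M+\sqrt{2u}$ with the same probability. The unit ball and the unit sphere of $\mathbb R^n$ have $r$-nets of size at most $(1+2/r)^n$.

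### A.2 A Sequential Small-Ball Inequality

**Lemma A.1.** Let $y\ne0$ be deterministic, and let $a\in(0,1]$ satisfy $\lambda a^2\ge1$. For any action sets,

$$\mathbb P\Big(\exists t\le T:\ \frac{\|S_t^\top y\|_1}{\sqrt M}\le a\|y\|_{V_t}\Big)\le2a^{-2}\log(8T)\,(250a)^{M/2}.$$

*Proof.* **Step 1: one update.** For $D>0$ and $g\in\mathbb R^M$, consider the following variant of the heat kernel:

$$f(D,g)=D^{-M/4}\exp\Big(-\frac{M\|g\|^2}{4D}\Big).$$

We claim that for $z\sim P_z$ and any real $b$ with $b^2\le D$,

$$\mathbb Ef(D,g+bz)\le f(D+b^2,g), \tag{7}$$

and that (7) holds for every $b$ when $z$ is Gaussian. Put $s=M/(4D)$ and $q=b^2/D$. Then (7) is equivalent to

$$\mathbb Ee^{-s\|g+bz\|^2}\le(1+q)^{-M/4}e^{-s\|g\|^2/(1+q)}.$$

For Gaussian $z$, the left side equals $(1+q/2)^{-M/2}e^{-s\|g\|^2/(1+q/2)}$, and $(1+q/2)^2\ge1+q$. For unit-norm sub-Gaussian $z$, the left side is at most

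$$\exp\big(-s\|g\|^2-sb^2+2s^2b^2\|g\|^2/M\big)=e^{-Mq/4}e^{-s(1-q/2)\|g\|^2}.$$

The claim follows because $e^q\ge1+q$, and $1-q/2\ge1/(1+q)$ for $q\in[0,1]$.

**Step 2: a supermartingale.** Normalize $\|y\|=1$. Put $v_t=S_t^\top y$, $\tau_t=\|y\|_{V_t}^2$ and $b_t=\langle y,X_t\rangle$. Then

$$v_t=v_{t-1}+b_tz_t,\qquad \tau_t=\tau_{t-1}+b_t^2,\qquad b_t^2\le1,$$

and $b_t$ is determined before $z_t$ is drawn. For deterministic $\sigma\ge\lambda+1$ and $c\in\mathbb R^M$, (7) shows that

$$U_t=\begin{cases}f(\sigma-\tau_t,\ v_t-c)&\text{if }\sigma-\tau_t\ge1,\\0&\text{otherwise}\end{cases}$$

is a nonnegative supermartingale. Since $\tau_0=\lambda$ and $v_0\sim\mathcal N(0,\lambda I_M/M)$, the Gaussian case of (7) gives $\mathbb EU_0\le\sigma^{-M/4}$. By Ville's inequality,

$$\mathbb P\Big(\sup_tU_t\ge(2e^2a^2\sigma)^{-M/4}\Big)\le(2e^2a^2)^{M/4}. \tag{8}$$

**Step 3: a grid of scales and centers.** Let $\sigma_j=\lambda(1+a^2)^j$. Suppose that $\|v_t\|_1\le a\sqrt{M\tau_t}$ for some $t\le T$. Choose $j\ge1$ with $\sigma_{j-2}<\tau_t\le\sigma_{j-1}$. Then

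$$j\le2+2a^{-2}\log(1+T)\le2a^{-2}\log(8T),\qquad \max\{1,a^2\sigma_j/2\}\le\sigma_j-\tau_t\le2a^2\sigma_j.$$

Round each coordinate of $v_t$ toward zero to a multiple of $a\sqrt{\sigma_j/M}$. The result is $c=a\sqrt{\sigma_j/M}\,k$, where $k\in\mathbb Z^M$, $\|k\|_1\le M$ and $\|v_t-c\|^2\le a^2\sigma_j$. For this pair $(\sigma_j,c)$ we have $U_t\ge(2a^2\sigma_j)^{-M/4}e^{-M/2}$, so the event in (8) occurs.

There are at most $2^M\binom{2M}{M}\le8^M$ choices of $k$. A union bound over $j$ and $k$ completes the proof, since $8^4\cdot2e^2\le250^2$. ∎

### A.3 From One Direction to All Directions near a Fixed Matrix

Using a deterministic proxy for the Gram matrix as the regularizer in (T1) is in the spirit of de la Peña et al. (2004).

**Lemma A.2.** Let $W\succ0$ be deterministic. With probability at least $1-4e^{-h}$, the event $\mathcal G_t$ holds at every $t\in\{0,\dots,T\}$ for which $W\preceq V_t\preceq\kappa W$.

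*Proof.* At any such $t$, the matrix $W_t$ of (T1) satisfies $W_t\preceq2V_t\preceq2\kappa W$. Since $d\log(2\kappa)\le2h$, the conclusion of (T1) implies

$$\Big\|\sum_{s\le t}\xi_sX_s\Big\|_{\Sigma_t}^2\le4\sigma^2\big(h+\log(1/\alpha)\big). \tag{9}$$

We use four events, each of which fails with probability at most $e^{-h}$.

**Estimation error.** Apply (9) with $\xi_s=\eta_s$ and $\alpha=e^{-h}$. Since $\mu_t-\theta^*=\Sigma_t(\sum_{s\le t}\eta_sX_s-\lambda\theta^*)$, (6) gives

$$\|\mu_t-\theta^*\|_{V_t}\le\sqrt{8h}+\sqrt\lambda\le2\chi\sqrt H=\beta/(8\chi).$$

**Upper bound in (2).** Take a $1/2$-net of $\mathbb S^{M-1}$ with at most $5^M$ points. For each point $p$, apply (9) with $\xi_s=\langle z_s,p\rangle$, $\sigma^2=1/M$ and $\alpha=5^{-M}e^{-h}$. The right side of (9) is then $8h/M+4\log5\le\log\chi+7$. An operator norm is at most twice the maximum over such a net, so

$$\Big\|V_t^{-1/2}\sum_{s\le t}X_sz_s^\top\Big\|\le2\sqrt{\log\chi+7}.$$

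The third event is $\|Z_0\|\le1+\sqrt{d/M}+\sqrt{2h/M}\le2+\sqrt{\log\chi}$, from (T4). Since $V_t\succeq\lambda I$, adding the two bounds gives $\|V_t^{-1/2}S_t\|\le\chi$. That is,

$$\|S_t^\top y\|\le\chi\|y\|_{V_t}\quad\text{for all }y. \tag{10}$$

**Lower bound in (2).** Let $\mathcal N$ be a deterministic net of $\{y:\|y\|_W\le1\}$ with radius $\chi^{-2}\kappa^{-1/2}$ in the norm $\|\cdot\|_W$. We may take $|\mathcal N|\le(3\chi^2\sqrt\kappa)^d\le\kappa^d$. Apply Lemma A.1 with $a=4/\chi$ to each nonzero point of $\mathcal N$. By (6) and $\chi\ge10^6$, the total failure probability is at most

$$\kappa^d\chi^2\log(8T)\,(1000/\chi)^{M/2}\le e^{2h}\chi^{-M/4}\le e^{-h}.$$

Now let $\|y\|_{V_t}=1$. Then $\|y\|_W\le1$, so some $y'\in\mathcal N$ has $\|y-y'\|_{V_t}\le\chi^{-2}$. In particular $\|y'\|_{V_t}\ge1/2$. By (10),

$$\frac{\|S_t^\top y\|_1}{\sqrt M}\ge\frac{\|S_t^\top y'\|_1}{\sqrt M}-\|S_t^\top(y-y')\|\ge\frac2\chi-\frac1\chi=\frac1\chi.$$

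Substituting $y=\Sigma_tx$ in this bound (after scaling) and in (10) gives (2). The middle inequality in (2) is Cauchy–Schwarz. ∎

### A.4 Widths of Nearly Optimal Actions

Put $u_t=\theta_t-\theta^*$ and

$$N_t=\sup_{x\in\mathcal X_t\setminus\{0\}}\frac{|\langle x,u_t\rangle|}{\beta\|x\|_{\Sigma_{t-1}}},$$

with $\sup\emptyset=0$. The next lemma shows that an action with a small gap cannot be much more uncertain than the action the algorithm plays.

**Lemma A.3.** On the $\mathcal F_t$-measurable event $\mathcal G_{t-1}$,

$$\|x\|_{\Sigma_{t-1}}\le16\chi^2\rho\,\omega_t+8\chi\Delta_t(x)/\beta\quad\text{for all }x\in\mathcal X_t, \tag{11}$$

$$\Delta_t(X_t)\le\beta N_t\,(w_t+16\chi^2\rho\,\omega_t), \tag{12}$$

$$\mathbb E_t\Delta_t(X_t)\le4\beta\chi\rho\,\omega_t. \tag{13}$$

*Proof.* By (3), $N_t\le1/(8\chi)+N_t'$, where

$$N_t'=\sup_{x\in\mathcal X_t\setminus\{0\}}\frac{|\langle A_{t-1}^\top x,\zeta_t\rangle|}{\|x\|_{\Sigma_{t-1}}}\le\|\Gamma_{t-1}\zeta_t\|. \tag{14}$$

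Since $\mathbb E\zeta\zeta^\top=I$, (2) gives $\mathbb E_t(N_t')^2\le\|\Gamma_{t-1}\|_F^2\le d\chi^2$.

For the Gaussian, sphere and cube laws with $K<\infty$, Lemma C.1 shows that $N_t'$ is the largest absolute value of at most $K$ conditionally $\chi$-sub-Gaussian variables. Each such variable $G$ has $\mathbb E_te^{G^2/(4\chi^2)}\le\sqrt2$. Jensen's inequality then gives $\mathbb E_t(N_t')^2\le4\chi^2\log(2K)$.

In all cases $(\mathbb E_tN_t^2)^{1/2}\le2\chi\rho$, so by Cauchy–Schwarz

$$\mathbb E_t[N_tw_t]\le2\chi\rho\,\omega_t. \tag{15}$$

Because $X_t$ maximizes $\langle\cdot,\theta_t\rangle$, every $x\in\mathcal X_t$ satisfies

$$\langle x,u_t\rangle-\Delta_t(x)\le\langle X_t,u_t\rangle-\Delta_t(X_t). \tag{16}$$

It follows that $\langle x,u_t\rangle_+\le\beta N_tw_t+\Delta_t(x)$. On the other hand, Lemma C.1, (2) and (3) give

$$\mathbb E_t\langle x,u_t\rangle_+\ge\beta\,\mathbb E_t\langle A_{t-1}^\top x,\zeta_t\rangle_+-\frac{\beta}{8\chi}\|x\|_{\Sigma_{t-1}}\ge\frac{\beta}{8\chi}\|x\|_{\Sigma_{t-1}}.$$

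These two bounds and (15) prove (11). In particular, $\|x_t^*\|_{\Sigma_{t-1}}\le16\chi^2\rho\,\omega_t$.

Taking $x=x_t^*$ in (16) gives $\Delta_t(X_t)\le\langle X_t,u_t\rangle-\langle x_t^*,u_t\rangle$, which proves (12). Finally, $\mathbb E_tu_t=\mu_{t-1}-\theta^*$, so

$$\mathbb E_t\Delta_t(X_t)\le2\beta\chi\rho\,\omega_t+\frac{\beta}{8\chi}\cdot16\chi^2\rho\,\omega_t.$$

This is (13). ∎

### A.5 Comparison with the Reference Design

We need two events whose probabilities can be bounded without any tracking guarantee:

$$\mathcal E_1=\Big\{\sum_{t\le T}\omega_t^2\le4d\log(2T)+2\log\frac8\delta\Big\},\qquad \mathcal E_2=\Big\{\max_{t\le T}\|\Gamma_{t-1}\zeta_t\|\le4.5\Lambda\Big\}.$$

By (T2) and (T3), $\mathbb P(\mathcal E_1^c)\le\delta/8$. On $\mathcal E_1$ we have $\sum_t\omega_t^2\le4\Lambda$.

For $\mathcal E_2$, put $L=\log(16T/\delta)$ and fix $t$ and $p\in\mathbb R^M$. Apply (T4) to $Z_0p$, and apply (T1) with $W=\lambda I$ and $\xi_s=\langle z_s,p\rangle$. With probability at least $1-2e^{-L}$,

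$$\|\Gamma_{t-1}p\|\le\frac{\|p\|}{\sqrt M}\big(\sqrt d+\sqrt{2L}+\sqrt{dL+2L}\big)\le4.5\sqrt{dL}\,\frac{\|p\|}{\sqrt M}.$$

Since $\zeta_t$ is independent of $\Gamma_{t-1}$, this also holds for $p=\zeta_t$. Moreover, $\|\zeta_t\|/\sqrt M\le1+\sqrt{2L/M}\le\sqrt L$ with probability at least $1-e^{-L}$. A union bound over $t$ gives $\mathbb P(\mathcal E_2^c)\le3Te^{-L}\le\delta/4$.

**Lemma A.4.** Let the action sets be oblivious and let $0\le t\le T$. On $\mathcal E_1\cap\mathcal E_2\cap\mathcal G_0\cap\dots\cap\mathcal G_{t-1}$,

$$\nu^{-1}\bar V_t\preceq V_t\preceq\nu\bar V_t\qquad\text{and}\qquad\sum_{s\le t}\frac{\Delta_s(X_s)^2}{\beta^2}\le\frac{\nu}{10}.$$

*Proof.* By (4), every $x\in\mathcal X_s$ satisfies $\beta\|x\|_{\bar V_{s-1}^{-1}}-\Delta_s(x)\le\beta\bar w_s-\Delta_s(\bar x_s)$. Using this for general $x$ and then for $x=x_s^*$ gives

$$\|x\|_{\bar V_{s-1}^{-1}}\le\bar w_s+\Delta_s(x)/\beta,\qquad \Delta_s(\bar x_s)\le\beta\bar w_s. \tag{17}$$

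**The algorithm explores the reference actions.** By (11) and (17), $\|\bar x_s\|_{\Sigma_{s-1}}\le16\chi^2\rho\,\omega_s+8\chi\bar w_s$ for $s\le t$. Since $\Sigma_t\preceq\Sigma_{s-1}$ and $\lambda\Sigma_t\preceq I$,

$$\operatorname{tr}(V_t^{-1}\bar V_t)\le d+\sum_{s\le t}\|\bar x_s\|_{\Sigma_{s-1}}^2\le d+512\chi^4\rho^2\cdot4\Lambda+128\chi^2\cdot2\Lambda\le\nu.$$

Therefore $\bar V_t\preceq\nu V_t$.

**The reference explores the algorithm's actions.** By (14) and $\mathcal E_2$, we have $N_s\le5\Lambda$ for $s\le t$. Then (12) gives

$$\sum_{s\le t}\frac{\Delta_s(X_s)^2}{\beta^2}\le50\Lambda^2\big(2\Lambda+256\chi^4\rho^2\cdot4\Lambda\big)\le51300\,\chi^4\Lambda^4\le\frac\nu{10}.$$

By (17),

$$\operatorname{tr}(\bar V_t^{-1}V_t)\le d+\sum_{s\le t}\|X_s\|^2_{\bar V_{s-1}^{-1}}\le d+4\Lambda+\nu/5\le\nu.$$

Therefore $V_t\preceq\nu\bar V_t$. ∎

### A.6 Closing the Induction

We define a deterministic family $\mathcal W$ of matrices. In the adaptive case, let $\mathcal W=\{\lambda I\}$.

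In the oblivious case we use determinant doubling, as in Abbasi-Yadkori et al. (2011). Group the times $0,\dots,T$ by the value of $\lfloor\log_2(\det\bar V_t/\lambda^d)\rfloor$. There are at most $1+d\log_2(1+T)\le2\Lambda$ groups. If $s$ is the first time in the group of $t$, then $\bar V_s\preceq\bar V_t$ and $\det\bar V_t\le2\det\bar V_s$, so $\bar V_t\preceq2\bar V_s$. Let $\mathcal W$ consist of the matrices $\bar V_s/\nu$ for these first times $s$.

Let $\mathcal E_3$ be the event that the conclusion of Lemma A.2 holds for every $W\in\mathcal W$. By (6), $\mathbb P(\mathcal E_3^c)\le8\Lambda\delta/\kappa\le\delta/4$. Thus $\mathcal E=\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$ has probability at least $1-5\delta/8$. The rest of the argument is pathwise on $\mathcal E$.

*Adaptive sets.* Here $\Lambda\ge T$, so $\lambda I\preceq V_t\preceq\kappa\lambda I$ for every $t\le T$. Hence every $\mathcal G_t$ holds.

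*Oblivious sets.* Suppose $\mathcal G_s$ holds for all $s<t$, which is vacuous for $t=0$. Lemma A.4 gives (5) at time $t$. The matrix $W\in\mathcal W$ belonging to the group of $t$ then satisfies

$$W\preceq\nu^{-1}\bar V_t\preceq V_t\preceq\nu\bar V_t\preceq2\nu^2W\preceq\kappa W.$$

So $\mathcal G_t$ holds by $\mathcal E_3$. Induction on $t$ proves Lemma 4.2. ∎

## B Technical Details in the Regret Analysis

### B.1 Proof of Theorem 4.3

Work on the event $\mathcal E$ of Appendix A.6. Apply (T3) to $B_t=\Delta_t(X_t)/2$ with $\alpha=\delta/4$. Combining the result with (13) and $R(T)\le2T$ gives

$$R(T)\le128\chi^3\rho\sqrt H\sum_{t\le T}\omega_t+2\min\{T,\log(4/\delta)\}. \tag{18}$$

The last term is at most $2\sqrt{T\log(4/\delta)}\le4\sqrt{TH}$.

**General action sets.** By Cauchy–Schwarz and $\mathcal E_1$,

$$\sum_{t\le T}\omega_t\le\sqrt{T\big(4d\log(2T)+2\log(8/\delta)\big)}.$$

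Substituting this in (18) proves (a).

**Invariant action sets.** We show that doubling the time multiplies the Gram matrix by at most $\kappa$. Let $n=2^j<T$ and $n'=\min\{2n,T\}$, and write $\Delta$ for the common gap function.

By (T2), some $s\le n$ has $\bar w_s^2\le2\Lambda/n$. Every action was available in round $s$, so (17) gives

$$\|x\|_{\bar V_n^{-1}}\le\sqrt{2\Lambda/n}+\Delta(x)/\beta\quad\text{for every action }x.$$

Apply this to $X_1,\dots,X_{n'}$ and use the bound on squared gaps from Lemma A.4:

$$\operatorname{tr}(\bar V_n^{-1}V_{n'})\le d+8\Lambda+\nu/5\le\nu.$$

Together with (5), this gives $V_{n'}\preceq\nu\bar V_n\preceq\nu^2V_n\preceq\kappa V_n$. By (T2), $\sum_{n<t\le n'}w_t^2\le2h$.

Now apply (T3) to $w_t^2$ on each of these dyadic intervals, with $\alpha=e^{-h}$. There are at most $2\Lambda$ intervals, so the total failure probability is at most $2\Lambda\delta/\kappa\le\delta/8$. On each interval $\sum\omega_t^2\le6h$. Therefore

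$$\sum_{t\le T}\omega_t\le1+\sum_{j\ge0:\,2^j<T}\sqrt{6h\,2^j}\le10\sqrt{hT}\le4\sqrt{\chi HT},$$

where the last step uses (6). Substituting this in (18) proves (b).

The failure probabilities sum to at most $5\delta/8+\delta/4+\delta/8=\delta$. ∎

### B.2 Proof of Corollary 4.4

**(i)** We use the Gaussian embedding theorem and the Brownian exceedance theorem of Janz et al. (2026), with threshold $1/20$ and fraction $1/10$. Together they give the following statement.

> Let $P_z$ be Gaussian, let $y\ne0$ be fixed, and let $M\ge40\log(\lceil250\log(1+T/\lambda)\rceil/\alpha)$. With probability at least $1-\alpha$, at every $t\le T$ at least $M/10$ coordinates of $\sqrt MS_t^\top y$ are at least $\|y\|_{V_t}/20$.

If $M\ge2\cdot10^4H$, then $\chi\le10^6e$ and $h\le160H$, so $M\ge120h$. The statement therefore applies with $\alpha=e^{-2h}$. It gives

$$\frac{\|(S_t^\top y)_+\|_1}{\sqrt M}\ge\frac{\|y\|_{V_t}}{200}\ge\frac{4\|y\|_{V_t}}{\chi}.$$

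Use this in place of Lemma A.1 on the net $\mathcal N$, which has at most $e^h$ points. The map $v\mapsto\|v_+\|_1/\sqrt M$ is positively homogeneous and $1$-Lipschitz. Hence Lemma A.2 holds with $\|(A_t^\top x)_+\|_1$ in place of $\|A_t^\top x\|_1$ in (2).

The unsigned coordinate law satisfies $\mathbb E\langle v,\zeta\rangle_+=\|v_+\|_1/\sqrt M$, $\mathbb E\zeta\zeta^\top=I$ and $\|\zeta\|=\sqrt M$. So (11), (12) and the bound on $\mathbb P(\mathcal E_2^c)$ are unchanged.

The property $\mathbb E\zeta=0$ was used only in (13). That bound acquires the extra term $\beta\|A_{t-1}^\top x_t^*\|\le16\beta\chi^3\rho\,\omega_t$. Since $\chi=O(1)$, only the constant $C$ changes.

**(ii)** Take $A_t=\Sigma_t^{1/2}$ and $\zeta_t\sim\mathcal N(0,I_d)$, so that $\Gamma_t=I$. Condition (2) entered the proof only through

$$\|\Gamma_t\|\le\chi\qquad\text{and}\qquad\mathbb E\langle A_t^\top x,\zeta\rangle_+\ge\frac{\|x\|_{\Sigma_t}}{4\chi}.$$

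Both now hold surely, so we let $\mathcal G_t$ be the event (3) alone. Its proof in Lemma A.2 and the last two inequalities in (6) do not involve $M$. Also $\mathbb P(\mathcal E_2^c)\le\delta/4$ by (T4). The remaining steps are unchanged. ∎

## C Isotropy, Concentration and Anti-concentration

**Lemma C.1.** Each of the four reference laws of Section 3 is symmetric and satisfies

$$\mathbb E\zeta\zeta^\top=I_M,\qquad \mathbb E\langle v,\zeta\rangle_+\ge\frac{\|v\|_1}{4\sqrt M}\quad\text{for all }v\in\mathbb R^M.$$

The Gaussian, sphere and cube laws are also $1$-sub-Gaussian.

*Proof.* Symmetry and isotropy are immediate. For the coordinate law, $\mathbb E\langle v,\zeta\rangle_+=\|v\|_1/(2\sqrt M)$.

For the other three laws, the even moments of $G=\langle v,\zeta\rangle$ are at most those of $\mathcal N(0,\|v\|^2)$. For the cube, this follows by expanding the power. For the sphere, write a standard Gaussian vector as $r\zeta$, where $r\ge0$ is independent of $\zeta$ and $\mathbb Er^2=1$, and use $\mathbb Er^{2k}\ge1$.

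The moment comparison gives sub-Gaussianity and $\mathbb EG^4\le3\|v\|^4$. By Hölder's inequality,

$$\mathbb E|G|\ge\frac{(\mathbb EG^2)^{3/2}}{(\mathbb EG^4)^{1/2}}\ge\frac{\|v\|}{\sqrt3}. \tag{19}$$

Finally, $\mathbb EG_+=\mathbb E|G|/2$ and $\|v\|\ge\|v\|_1/\sqrt M$. ∎

## D Proof of Proposition 4.5

**(a)** Let $U$ be the column space of $Z_0$, and let $\Pi$ be the orthogonal projection onto it. If $X_1,\dots,X_{t-1}\in U$, then $\Sigma_{t-1}$ preserves $U$. Hence $\theta_t\in U$ and $X_t\in U$. By induction, every round has regret at least $1-\|\Pi\theta^*\|$. Rotational invariance gives $\mathbb E\|\Pi\theta^*\|^2=M/d$, and Jensen's inequality finishes the proof.

**(b)** Lattimore (2023) showed that adaptive designs can make a self-normalized sum large. We build a design that makes one small.

The design proceeds in blocks and maintains a vector $y$ with $\|y\|\ge1$, starting from $y=e_1$. At the start of a block, let $S$ be the current value of $S_t$, and put $v=S^\top y$ and $F=\|S\|_F^2+d-1$. Choose a unit vector $x\perp y$ with $\|S^\top x\|^2\le\|S\|_F^2/(d-1)$. Offer the action set $\{x\}$ for $n=\lfloor F/(d-1)\rfloor$ rounds.

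After the block, $S'=S+xp^\top$, where $p$ is a sum of $n$ fresh perturbations. Put $g=S^\top x+p$ and

$$y'=y-\frac{\langle v,g\rangle}{\|g\|^2}\,x,$$

with the convention $0/0=0$. Then $\|y'\|\ge\|y\|$, and $v'=(S')^\top y'$ satisfies

$$\|v'\|^2=\|v\|^2-\frac{\langle v,g\rangle^2}{\|g\|^2}.$$

Condition on the start of the block. We have $\mathbb E\|g\|^2=\|S^\top x\|^2+n\le2n$. The variable $\langle v,p\rangle$ is symmetric with variance $n\|v\|^2/M$. Its fourth moment is at most three times its squared variance, because this holds for each independent summand by Appendix C. Symmetry and the argument in (19) give

$$\mathbb E|\langle v,g\rangle|\ge\mathbb E|\langle v,p\rangle|\ge\|v\|\sqrt{n/(3M)}.$$

By Cauchy–Schwarz, $\mathbb E[\langle v,g\rangle^2/\|g\|^2]\ge\|v\|^2/(6M)$. Thus

$$\mathbb E\|v'\|^2\le\Big(1-\frac1{6M}\Big)\|v\|^2,\qquad \mathbb EF'=F+n\le\Big(1+\frac1{d-1}\Big)F.$$

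Initially $\mathbb E\|v\|^2=\lambda$ and $\mathbb EF\le2\lambda d$. Run $k=\lfloor(d-1)\log(T/(8\lambda d))\rfloor$ blocks, continuing past round $T$ if necessary. Their expected total length equals the increase in $\mathbb EF$, which is at most $2\lambda de^{k/(d-1)}\le T/4$. The final vector has $\mathbb E\|v\|^2\le\lambda e^{-k/(6M)}$.

Apply Markov's inequality to both quantities. With probability at least $1/2$, the blocks end at a time $t\le T$ and $\|v\|^2\le4\lambda e^{-k/(6M)}$. Since $\|y\|_{V_t}^2\ge\lambda$, at that time

$$\lambda_{\min}(\Gamma_t\Gamma_t^\top)\le\frac{\|S_t^\top y\|^2}{\|y\|_{V_t}^2}\le4e^{-k/(6M)}\le5\Big(\frac{T}{8\lambda d}\Big)^{-(d-1)/(6M)}.\qquad∎$$
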